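\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{indentfirst}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\polar}{\circ}
\newcommand{\tcut}{t_{\mathrm{cut}}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\Int}{int}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\title{On the optimality of sub-Finsler extremals\\ in the Martinet, Engel, and Cartan problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Global optimality of extremals is studied in Martinet's problem and on the Engel and Cartan groups, the control lying in an arbitrary convex compact set $\Omega\subset\R^2$ with $0\in\Int\Omega$. In all three problems it is determined which piecewise singular extremals with both ends on the singular line are optimal. For these trajectories this answers a question of Lokutsievskiy. In the first two problems a finite-dimensional minimax formula for the distance is obtained, and the cut time is found for all rotations of the generalized pendulum and for explicit classes of its oscillations. On the Cartan group a rotation or an oscillation is optimal for at most two periods, unless its control stays on one edge of $\Omega$. If $\Omega$ is an $n$-gon, then an optimal control on the Engel group either stays on one edge or has at most $2n$ switchings, and this bound is attained for suitable $n$-gons.
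\end{abstract}

\section{Introduction}

Fix a convex compact set $\Omega\subset\R^2$ with $0\in\Int\Omega$. It need not be smooth, strictly convex, or symmetric. We deal with three time-optimal problems
\[
T\to\min,\qquad \dot x=u_1,\quad \dot y=u_2,\qquad u=(u_1,u_2)\in\Omega,
\]
with fixed end points, which differ in the remaining equations.
\begin{enumerate}
\item Martinet's problem:
\[
\dot w=-\tfrac12y^2u_1.
\]
\item The Engel group:
\[
\dot z=\tfrac12(xu_2-yu_1),\qquad \dot w=-\tfrac12y^2u_1.
\]
\item The Cartan group:
\[
\dot z=\tfrac12(xu_2-yu_1),\qquad \dot w_1=\tfrac12x^2u_2,\qquad \dot w_2=-\tfrac12y^2u_1.
\]
\end{enumerate}

By means of convex trigonometry, Lokutsievskiy \cite{Lok} reduced Pontryagin's maximum principle in these problems to the generalized pendulum
\begin{equation}
\label{eq:pendulum}
\ddot\theta^\polar=\sin_\Omega\theta .
\end{equation}
He described its phase portrait and deduced that, for a polygon $\Omega$, an optimal control is piecewise constant unless it stays on one edge \cite[Theorem 3 and Corollary 2]{Lok}. The pendulum \eqref{eq:pendulum} may run over a separatrix in finite time. An extremal can then leave a singular line, make a loop, return to the line, and do this again any number of times. Whether such piecewise singular extremals are optimal is the question singled out in \cite[\S8]{Lok}.

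For general $\Omega$, extremals in these and related problems were studied further in \cite{BZEngel,BZCartan,ALokS}. Their optimality has been studied when $\Omega$ is a disc or a square. For the disc, the cut time was found in \cite{ABCK} (Martinet's problem, initial point in the plane $y=0$), in \cite{ASEngel} (the Engel group), and in \cite{AH} (the Cartan group), with the help of elliptic functions. For squares, upper bounds on the number of switchings were derived from second-order necessary conditions in \cite{BBLS,ALS2,SachkovEngel}. These bounds do not tell which of the remaining extremals are optimal.

To state our results, we normalize an extremal by $\dot\theta^\polar=y$, so that the singular line is $y=0$. If the pendulum rotates or oscillates, $\tau$ denotes its period. A trajectory whose control stays on one edge of $\Omega$, or is constant, is always optimal. Such trajectories are excluded in (a), (c), (d), and (e).
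\begin{itemize}
\item[(a)] Let a piecewise singular extremal begin and end on the singular line. In Martinet's problem it is optimal if and only if it has at most one loop. On the Engel and Cartan groups it is optimal if and only if it has at most one loop, or has two loops and $x(T)\le x(0)$ (Theorems \ref{thm:chains} and \ref{thm:martinet}).
\item[(b)] In Martinet's problem and on the Engel group the distance between any two points equals an infimum over intervals of a maximum over polynomials of degree at most two (Theorem \ref{thm:distance}).
\item[(c)] In these two problems the cut time of a rotation is $\tau$, apart from one explicit exception for triangles on the Engel group. On the Engel group the cut time of an oscillation is $\tau$ if $x(\tau)\le x(0)$, and is smaller otherwise. In Martinet's problem it is $\tau/2$ if $y(0)=0$, and we find it for every initial point if $\Omega$ is symmetric about the first axis (Theorems \ref{thm:martinet} and \ref{thm:engel}).
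\item[(d)] On the Cartan group the cut time of a rotation or an oscillation is at most $2\tau$. It is at least $\tau$ for rotations and for oscillations with $x(\tau)\le x(0)$ (Theorem \ref{thm:cartan}).
\item[(e)] If $\Omega$ is an $n$-gon, an optimal control in Martinet's problem or on the Engel group has at most $2n$ switchings. For each $n\ge3$ this number is attained on the Engel group for some $n$-gon (Theorem \ref{thm:polygon}).
\end{itemize}
For the other extremals of the first two problems, (b) is a criterion of optimality, but we do not obtain the cut time in closed form. The exact cut time on the Cartan group is not found here.

Optimality is proved by a calibration in a horizontal strip. Such calibrations were used for the disc in \cite{BDM}, where curves leaving the strip need a separate analysis. We instead fit the calibration to the strip occupied by the competing curve, as in Schmidt's proof of the isoperimetric inequality \cite{Schmidt}. The end conditions are read as moment conditions, an idea used for a different system in \cite{SI}. Most proofs of non-optimality start from the reflection of an arc in the midpoint of its chord. This symmetry is well known for the disc (see \cite{AH}), and for the square it was combined with the maximum principle in \cite{ALS1}.

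\section{Extremals as plane curves}
\label{sec:curves}

Let $\Omega^\polar$ be the polar set and let $F$ be its support function, so that $\Omega=\{F\le1\}$. We write
\[
\Omega^\polar=\{(p,q):\ a\le p\le b,\ -g_-(p)\le q\le g_+(p)\},\qquad W=g_++g_- .
\]
Here $a<0<b$, the functions $g_\pm$ are concave and continuous on $[a,b]$, and $W>0$ on $(a,b)$. For a Lipschitz plane curve $\gamma=(x,y)$ put
\[
L(\gamma)=\int F(\dot\gamma)\,dt,\qquad N_j(\gamma)=\int_\gamma y^j\,dx,\qquad M(\gamma)=\int_\gamma xy\,dx .
\]
We call $y$ the height, the line $y=0$ the axis, and $N_0$ the displacement. Unless stated otherwise, curves are parametrized by length, $F(\dot\gamma)=1$. After integration by parts the three problems take the following form.

\begin{defn}
Two curves with the same end points are \emph{competitors} if they have the same $N_2$ (Martinet's problem), the same $N_1,N_2$ (the Engel group), or the same $N_1,N_2,M$ (the Cartan group). Competitors of equal length are \emph{equivalent}. A curve is \emph{optimal} if it has no shorter competitor.
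\end{defn}

Optimality in Martinet's problem implies optimality on the Engel group, which implies optimality on the Cartan group. Arcs of an optimal curve are optimal and may be replaced by equivalent arcs. The cut time $\tcut$ is the supremum of those $t$ for which $\gamma|_{[0,t]}$ is optimal. If finite, it is attained, because the distance is continuous.

The relation of being competitors is preserved by horizontal translations, by homotheties centred at the origin, and by the reflection in the axis. On the two groups it is preserved by all translations, and on the Cartan group also by rotations. When we rotate or reflect a curve, we do the same to $\Omega$.

\begin{defn}
A curve is \emph{facial} if $\langle Q,\dot\gamma\rangle=1$ a.e.\ for some fixed $Q\in\partial\Omega^\polar$, that is, if its velocity is constant or stays on one edge of $\Omega$.
\end{defn}

A facial curve is optimal, since $F(u)\ge\langle Q,u\rangle$ for all $u$. Being facial depends only on the velocities that are used, and not on their order.

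We denote by $XY$ the curve $X$ followed by a translate of the curve $Y$. If $\gamma$ is defined on $[0,T]$ and has end heights $y_0,y_1$, we put
\[
A(\gamma)=\int_\gamma\Big(y-\frac{y_0+y_1}2\Big)dx,\qquad \gamma^*(t)=\gamma(0)+\gamma(T)-\gamma(T-t).
\]
Thus $A(\gamma)$ is the signed area between $\gamma$ and its chord. The \emph{reversal} $\gamma^*$ uses the velocities of $\gamma$ in the opposite order. Three remarks will be used repeatedly.
\begin{itemize}
\item[(T)] A horizontal translation by $c$ preserves all $N_j$ and adds $cN_1$ to $M$.
\item[(R)] The curves $\gamma$ and $\gamma^*$ are equivalent in all three problems if $A(\gamma)=0$, and in Martinet's problem if $y_0+y_1=0$. Indeed, when the midpoint of the chord is the origin, the reversal preserves $N_2$ and $M$ and changes the sign of $N_1=A$.
\item[(C)] If $\gamma=XY$ and $y_0=y_1$, then the \emph{cyclic shift} $YX$, in which both pieces keep their heights, has the same $L$ and $N_j$ as $\gamma$.
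\end{itemize}

Put $u^\perp=(-u_2,u_1)$. By the maximum principle \cite[\S\S6, 7]{Lok}, an optimal curve other than a segment has a \emph{lift}. This is a pair $(h,B)$, where $h=(h_1,h_2)$ is a Lipschitz curve in $\partial\Omega^\polar$, $B$ is an affine function on the plane, and
\begin{equation}
\label{eq:lift}
\dot h=B(\gamma)\,\dot\gamma^\perp,\qquad \langle h,\dot\gamma\rangle=1\quad\mbox{a.e.}
\end{equation}
The function $B$ is $h_3$ in the notation of \cite{Lok}. It has the form $\kappa y+\beta$ on the Engel group and $\kappa y$ in Martinet's problem. If $h=(\cos_{\Omega^\polar}\theta^\polar,\sin_{\Omega^\polar}\theta^\polar)$, that is, if $\theta^\polar$ is twice the area swept by $h$, then $\dot\theta^\polar=B(\gamma)$.

If $B\equiv0$, the curve is facial. If $B$ is not constant, the symmetries of the problem reduce it to $B=y$. From now on an \emph{extremal} is a curve together with a lift for which $B=y$. For an extremal $\theta^\polar$ solves \eqref{eq:pendulum}, and
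\begin{equation}
\label{eq:normal}
h_1=P_E(y):=E-\tfrac12y^2,\qquad dh_2=y\,dx,
\end{equation}
where $E\ge a$ is the energy of the pendulum. Put $R=\sqrt{2(E-a)}$.

The velocity is an outer normal to $\Omega^\polar$ at $h$. So $\dot y>0$ when $h$ is on the graph of $g_+$ over $(a,b)$, and $\dot y<0$ when it is on the graph of $-g_-$ over $(a,b)$. While $h$ runs over a vertical edge of $\Omega^\polar$, the extremal describes a segment, which we call a \emph{horizontal side}. The phase portrait in \cite[\S8]{Lok} gives the following list.
\begin{itemize}
\item If $E=a$, the extremal lies on the axis.
\item If $E>b$, the point $h$ goes round $\partial\Omega^\polar$ with a period $\tau$, and $|y|$ varies between $\sqrt{2(E-b)}$ and $R$. The extremal is called a \emph{rotation}. It is never facial.
\item Let $a<E\le b$. On a maximal arc with $y>0$ the point $h$ goes counter-clockwise from $(E,g_+(E))$ to $(E,-g_-(E))$, while $y$ rises from $0$ to $R$ and falls back. If this takes a finite time, as it does when $E<b$ or $\Omega$ is a polygon, the arc is called a \emph{loop} and is denoted by $U$. It is unique up to a horizontal translation. The loop below the axis is $D=U^*$. By \eqref{eq:normal},
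\begin{equation}
\label{eq:looparea}
A(U)=N_1(U)=-W(E),\qquad A(D)=N_1(D)=W(E).
\end{equation}
For $E<b$ the extremal is $\ldots UDUD\ldots$ It is called an \emph{oscillation} and has period $\tau=2L(U)$. For $E=b$ the loops may be separated by \emph{singular segments} of arbitrary length. They lie on the axis and have velocity $(1/b,0)$, and $h$ is constant on them.
\end{itemize}
By a periodic extremal we mean a rotation or an oscillation.

\begin{defn}
A \emph{chain} is an arc of an extremal with $a<E\le b$ whose ends lie on the axis.
\end{defn}

Thus a chain is a word $S_0X_1S_1\ldots X_mS_m$, where $X_j\in\{U,D\}$ and the $S_j$ are singular segments, possibly trivial. If $W(E)>0$, the loops $U$ and $D$ alternate, because $h$ is continuous. The piecewise singular extremals of the introduction are the chains with $E=b$.

\begin{prop}
\label{prop:length}
Let $\gamma$ be a chain or one period of a periodic extremal, with displacement $\Delta$, and let $I=\int_\gamma h_2\,dy$. Then
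\[
N_2=-I,\qquad L=E\Delta+\tfrac32I .
\]
For a chain with one loop and for a period, $I$ is the integral of $W(P_E(y))$ over the range of the height. For a period, $N_1=0$.
\end{prop}

\begin{proof}
The product $yh_2$ has the same value at both ends. Hence $N_2=\int y\,dh_2=-I$ and $L=\int h_1dx+h_2dy=E\Delta-\frac12N_2+I$. In a loop or a period almost every height is passed once with $h_2=g_+(P_E)$, upwards, and once with $h_2=-g_-(P_E)$, downwards. Finally, $N_1=\int dh_2$.
\end{proof}

\begin{prop}
\label{prop:ell}
The displacement of a loop is
\begin{equation}
\label{eq:ell}
\ell(E)=-\frac{W(a)}R-\int_0^RW'\big(E-\tfrac12y^2\big)\,dy .
\end{equation}
The ratio $\ell(E)/R$ is non-decreasing in $E$ and is negative for $E$ close to $a$. If $W(b)=0$ and loops of energy $b$ exist, then $\ell(b)>0$.
\end{prop}

\begin{proof}
On $U$ we have $dx=dh_2/y$. So the image of $dx$ under the height function is the signed measure
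\[
\mu=-W'(P_E(y))\,dy-\frac{W(a)}R\,\delta_R
\]
on $(0,R]$, and \eqref{eq:ell} follows. The substitution $y=R\sigma$ gives
\[
\frac{\ell(E)}R=-\frac{W(a)}{2(E-a)}-\int_0^1W'\big(a+(E-a)(1-\sigma^2)\big)\,d\sigma ,
\]
which is non-decreasing because $W$ is concave. If $W(a)>0$, this tends to $-\infty$ as $E\to a$. If $W(a)=0$, then $W'>0$ near $a$.

Let $E=b$ and $W(b)=0$. Choose $y_*\in(0,R]$ at which $W(P_b(y))$ is maximal. The measure $(y_*-y)\mu$ is non-negative and non-zero, and $\int y\,d\mu=0$ by \eqref{eq:looparea}. Hence $y_*\ell(b)>0$.
\end{proof}

A curve may have several lifts, and we need to control this. An interior instant is called a \emph{bend} if the velocity is not constant in any of its neighbourhoods. Every curve other than a segment has a bend.

\begin{prop}
\label{prop:lifts}
Let $(h,B)$ and $(h',B')$ be lifts of one curve $\gamma$. Put $k=h'-h$ and $C=B'-B$.
\begin{enumerate}
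\item[(i)] If $k(t)\ne0$, then near $t$ the velocity is constant and orthogonal to $k(t)$. Hence $k=0$ at the bends, and $\int C(\gamma)\,d\gamma=0$ between any two bends.
\item[(ii)] If $\gamma$ is not facial and $C=\kappa B$ for a constant $\kappa$, then the lifts coincide.
\end{enumerate}
\end{prop}

\begin{proof}
(i) We have $\langle k,\dot\gamma\rangle=0$ and $\dot k=C\dot\gamma^\perp$. So near $t$ the vector $\dot k$ is parallel to $k$, and $k$ keeps its direction. Then $\dot\gamma$ can take only two values, of opposite directions. Since $h$ is continuous and $\langle h,\dot\gamma\rangle=1$, only one of them occurs.

(ii) The vector $k-\kappa h$ is constant. If $\kappa\ne0$, then $h$ takes one value $Q$ at all bends. Any other interior instant lies on a straight piece with a bend at one of its ends. So $\langle Q,\dot\gamma\rangle=1$ a.e., which is excluded. Thus $\kappa=0$, and the constant $k$ vanishes at a bend.
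\end{proof}

\section{The distance formula and optimal arcs}
\label{sec:distance}

Let $\gamma$ be a curve with end heights $y_0\le y_1$; the other case reduces to this one by the reflection in the axis. Let $J$ be the range of its height and let $\nu(\eta)$ be the number of its downward crossings of the line $y=\eta$. Then $\nu\ge1$ a.e.\ on $J\setminus[y_0,y_1]$. For $p\in[a,b]$ the points $(p,g_+(p))$ and $(p,-g_-(p))$ lie in $\Omega^\polar$, so
\[
F(u)\ge pu_1+g_+(p)u_2+W(p)\max(-u_2,0).
\]
We take $p=P(y)$, where $P\colon J\to[a,b]$ is any continuous function, and integrate along $\gamma$. By the area formula,
\begin{equation}
\label{eq:basic}
L(\gamma)\ge\int_\gamma P(y)\,dx+\int_{y_0}^{y_1}g_+(P(\eta))\,d\eta+\int_J\nu(\eta)\,W(P(\eta))\,d\eta .
\end{equation}

Let $\PP$ be the span of $1,y^2$ in Martinet's problem and the span of $1,y,y^2$ on the Engel group. The end conditions prescribe exactly the initial point, the final height, and the linear functional $c(P)=\int_\gamma P(y)\,dx$ on $\PP$.

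\begin{thm}
\label{thm:distance}
In Martinet's problem and on the Engel group, the minimal time for the end conditions $y_0\le y_1$, $c\in\PP^*$ is
\begin{equation}
\label{eq:distance}
\rho=\inf_{J\supset[y_0,y_1]}\ \max_{\substack{P\in\PP\\ P(J)\subset[a,b]}}
\bigg(c(P)+\int_{y_0}^{y_1}g_+(P(\eta))\,d\eta+\int_{J\setminus[y_0,y_1]}W(P(\eta))\,d\eta\bigg),
\end{equation}
where $J$ runs over compact intervals of positive length.
\end{thm}

\begin{proof}
Denote the expression in brackets by $\Psi_J(P)$. It is continuous on the compact set of admissible $P$, so the maximum exists. Let $\gamma$ satisfy the end conditions. If the range $J$ of its height is not a point, then $L(\gamma)\ge\max\Psi_J$ by \eqref{eq:basic}. Otherwise $L(\gamma)\ge\max\Psi_J-|J|\max W$ for every $J\ni y_0$. So $\rho$ is not less than the right-hand side of \eqref{eq:distance}.

Conversely, fix $J$. Let $\eta(s)$ move with unit speed from $y_0$ down to $\min J$, then up to $\max J$, and then down to $y_1$. A bounded measurable function $v$ defines the curve with velocity $(v(s),\eta'(s))$ and the functional $c_v(P)=\int P(\eta)v\,ds$. The linear map $v\mapsto c_v$ is onto $\PP^*$, because a non-zero polynomial cannot vanish on $J$. Therefore
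\[
\varphi(c')=\inf\Big\{\int F(v,\eta')\,ds:\ c_v=c'\Big\}
\]
is a finite convex function on $\PP^*$, and $\rho\le\varphi(c)$. Let $P\in\PP$ be a subgradient of $\varphi$ at $c$. Then for all $v$
\begin{equation}
\label{eq:subgradient}
\varphi(c)-c(P)\le\int\big(F(v,\eta')-P(\eta)v\big)\,ds .
\end{equation}
We have $F(v,\pm1)=\max_{p\in[a,b]}(pv+g_\pm(p))$. By Fenchel duality \cite[Theorem 12.2]{Rockafellar}, the infimum of $F(v,\pm1)-pv$ over $v\in\R$ equals $g_\pm(p)$ for $p\in[a,b]$ and $-\infty$ for other $p$. In \eqref{eq:subgradient} let $v(s)$ minimize the integrand among the first $N$ rational numbers, and let $N\to\infty$. By monotone convergence, $P(J)\subset[a,b]$ and
\[
\varphi(c)\le c(P)+\int_Jg_+(P)\,d\eta+\int_{J\setminus[y_0,y_1]}g_-(P)\,d\eta=\Psi_J(P).\qedhere
\]
\end{proof}

\begin{corollary}
\label{cor:crossing}
In Martinet's problem and on the Engel group, a non-facial optimal curve crosses almost every horizontal line at most once upwards and at most once downwards.
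\end{corollary}

\begin{proof}
We may assume that $y_0\le y_1$ and that the range $J$ of the height is not a point. Let $P$ maximize $\Psi_J$. Then $L(\gamma)=\rho\le\Psi_J(P)$. So equality holds in \eqref{eq:basic}, and $\nu$ equals the indicator function of $J\setminus[y_0,y_1]$ at almost all points where $W(P)>0$. If $W(P)$ vanishes on a set of positive measure, then $P$ is a constant $p\in\{a,b\}$ with $W(p)=0$. In that case equality in \eqref{eq:basic} means that $\gamma$ is facial, with $Q=(p,g_+(p))$. Hence $W(P)>0$ a.e. It remains to note that the number of upward crossings is $\nu+1$ on $[y_0,y_1]$ and $\nu$ elsewhere.
\end{proof}

For complete loops and periods a suitable $P$ can be written down explicitly.

\begin{prop}
\label{prop:optimal}
A chain with one loop and one period of a rotation are optimal in Martinet's problem. A chain with two loops and one period of an oscillation are optimal on the Engel group if their displacement $\Delta$ is non-positive.
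\end{prop}

\begin{proof}
Let $\gamma'$ be a competitor and let $J$ be the range of its height. Its end heights are equal, so \eqref{eq:basic} gives
\begin{equation}
\label{eq:closed}
L(\gamma')\ge\int_{\gamma'}P(y)\,dx+\int_JW(P(\eta))\,d\eta .
\end{equation}
By Proposition \ref{prop:length} we have to prove that $L(\gamma')-E\Delta\ge\frac32I$. Note that $N_2=-I<0$, and that $\lambda+\frac1{2\lambda^2}\ge\frac32$ for $\lambda>0$.

\emph{One loop.} Define $\lambda>0$ by $\max_J|\eta|=\lambda R$ and take $P(y)=P_E(y/\lambda)$. The interval $J$ contains $[0,\lambda R]$ or $[-\lambda R,0]$. Hence
\[
L(\gamma')-E\Delta\ge\frac I{2\lambda^2}+\lambda I\ge\frac32I .
\]

\emph{Two loops or a period of an oscillation.} Here $W(E)>0$, since otherwise $\Delta>0$ by Proposition \ref{prop:ell}. Thus $N_1=0$ and $I=\int_{-R}^RW(P_E)\,d\eta$. The set $J$ is not a point, because $N_1=0\ne N_2$. Write $J=[d-\lambda R,d+\lambda R]$ and take $P(y)=P_E((y-d)/\lambda)$. Then
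\[
L(\gamma')-E\Delta\ge\frac{I-d^2\Delta}{2\lambda^2}+\lambda I\ge\frac32I .
\]

\emph{A period of a rotation.} We may assume that $y>0$ on the extremal. Then $y=r(h_1)$, where $r(p)=\sqrt{2(E-p)}$. Green's formula and the substitution $p=P_E(y)$ give
\begin{equation}
\label{eq:rotation}
\Delta=\oint_{\partial\Omega^\polar}\frac{dq}{r(p)}=\int_a^b\frac{W}{r^3}\,dp>0,\qquad I=\int_a^b\frac Wr\,dp .
\end{equation}
Since $N_2<0<\Delta$, the function $|y|$ is not constant on $\gamma'$. Choose $P=E'-\frac12\kappa y^2$ equal to $b$ at the minimum of $|y|$ on $\gamma'$ and to $a$ at its maximum. Then $\kappa>0$ and $E'\ge b$. Put $r_1(p)=\sqrt{2(E'-p)}$, so that $E'-E=\frac12(r_1^2-r^2)$. The interval $J$ contains an interval on which $P$ runs monotonically over $[a,b]$, with $|d\eta|=|dp|/(\sqrt\kappa\,r_1)$. So \eqref{eq:closed} and \eqref{eq:rotation} give
\[
L(\gamma')-E\Delta\ge\int_a^b\Big(\frac{r_1^2}{2r^3}+\frac\kappa{2r}+\frac1{\sqrt\kappa\,r_1}-\frac1{2r}\Big)W\,dp .
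\]
The first two terms add up to at least $\sqrt\kappa\,r_1/r^2$, and so the first three add up to at least $2/r$. The integral is therefore at least $\frac32I$.
\end{proof}

\section{The Cartan group}
\label{sec:cartan}

We first show that a repetition in an optimal curve propagates backwards.

\begin{prop}
\label{prop:repeat}
Let a non-facial optimal curve on the Cartan group contain an arc $YXZX$, where $Y$ is non-trivial and $A(XZ)\ne0$. Suppose that $Z$ is trivial or that $X$ has at least two bends. Then sufficiently short final pieces of $Y$ and of $XZ$ are translates of each other.
\end{prop}

\begin{proof}
Let $(h,B)$ be a lift, and let the copies of $X$ begin at the instants $t'<t''$. They give two lifts of $X$ for which the function $C$ of Proposition \ref{prop:lifts} is a constant. We claim that $C=0$.

If $X$ has at least two bends, then it has two bends at different points of the plane: take the ends of a straight piece lying between bends or, if there is no such piece, two suitable instants in an interval of bends. Then $C=0$ by Proposition \ref{prop:lifts}(i). Otherwise $Z$ is trivial and, as $A(X)\neq0$, the curve $X$ consists of two segments with independent velocities $e,e'$. At the three corners of $XX$ we have $\langle h,e\rangle=\langle h,e'\rangle=1$, so $h$ is the same at all of them. By \eqref{eq:lift}, the affine function $B$ has mean value zero on each of the two middle segments. Hence its values at the first and the third corners agree, that is, $C=0$.

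Now $k$ is constant and vanishes at a bend. Thus $h(t')=h(t'')$ and $B(\gamma(t'))=B(\gamma(t''))$. Suppose that the last value is zero. Since $B\not\equiv0$, we can rotate and translate the plane so that $B=\kappa y$ with $\kappa\ne0$. The ends of $XZ$ then lie on the axis, and $\kappa A(XZ)=h_2(t'')-h_2(t')=0$, a contradiction.

So $\dot\theta^\polar$ has the same non-zero value at $t'$ and $t''$. Either $\dot\theta^\polar$ is constant or, after normalization, $\dot\theta^\polar=\pm\sqrt{2(E-\cos_{\Omega^\polar}\theta^\polar)}$ near both instants, with the same sign and a locally Lipschitz right-hand side. Hence $h$ and $B(\gamma)$ have the same values at $t'-\sigma$ and $t''-\sigma$ for small $\sigma>0$. By \eqref{eq:lift} the same is true for $\dot\gamma$.
\end{proof}

\begin{thm}
\label{thm:chains}
A non-facial chain with $m$ loops and displacement $\Delta$ is optimal on the Cartan group if and only if $m\le1$, or $m=2$ and $\Delta\le0$. The same is true on the Engel group.
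\end{thm}

\begin{proof}
Sufficiency follows from Proposition \ref{prop:optimal}. It is enough to prove necessity on the Cartan group. By the reflection in the axis, a chain under consideration may be assumed to have first loop $U$.

\emph{Step 1: $W(E)=0$ and $m\ge2$.} Here $E=b$ and $A(U)=N_1(U)=0$. By (R), two consecutive loops and the segment $S$ between them are equivalent to $USU$. Let $\sigma\ge0$ be the displacement of $S$ and let $\lambda=2^{1/3}$. Consider the homothetic loop $\lambda U$ followed by the singular segment of displacement $\sigma+(2-\lambda)\ell(b)$, which is positive by Proposition \ref{prop:ell}. By (T) this is a competitor of $USU$. By Proposition \ref{prop:length} it is shorter by $\frac32(2-\lambda)I$, where $I>0$ refers to $U$.

In the remaining steps $W(E)>0$, so the loops alternate. Since $N_1(USD)=N_1(DSU)=0$, remark (T) allows us to move any part of a singular segment across two consecutive loops. We suppose that the chain $\gamma$ is optimal and starts at the origin, and we write $A(t)=A(\gamma|_{[0,t]})$.

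\emph{Step 2: $\gamma=S_0US_1DS_2$ and $\Delta>0$.} We can arrange that the displacement $\Delta'$ of $S_0US_1D$ is positive, and that either $S_0,S_2$ are both trivial or $0<L(S_2)\le L(S_0)$. Let $D$ end at the instant $t_D$. For $t$ in $D$,
\[
A(t)=-\tfrac12y(t)\Delta'-A(\gamma|_{[t,t_D]}).
\]
The last term is $o(|y(t)|)$ as $t\to t_D$, because $y$ is monotone near $t_D$. So $A(t)>0$ just before $t_D$. At the beginning of $D$ we have $A(t)=-W(E)<0$. Hence $A(t_1)=0$ at an interior instant $t_1$ of $D$. It splits the loop as $D=D_1D_2$, at a height $y_1<0$. If $\sigma_0\ge0$ is the displacement of $S_0$, then
\[
A(D_2)=-\tfrac12y_1\Delta'>0,\qquad A(D_2S_0)=-\tfrac12y_1(\Delta'+\sigma_0)>0 .
\]
In particular, $D_2$ is not a segment. By (R), $\gamma$ is equivalent to
\begin{equation}
\label{eq:tilde}
\tilde\gamma=(S_0US_1D_1)^*D_2S_2=D_1^*S_1\,D_1\,D_2S_0\,D_2S_2 .
\end{equation}
Apply Proposition \ref{prop:repeat} with $X=D_2S_2$, with $XZ=D_2S_0$, and with any non-trivial final piece of $D_1$ as $Y$. This is possible, since $X$ has two bends if $S_0$ is non-trivial. We conclude that $D_1$ and $D_2S_0$ end in the same way.

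If $S_0$ is non-trivial, this is absurd: the velocity $(1/b,0)$ requires $h_1=b$ and does not occur inside a loop. Let $S_0$ be trivial. Then for a.e.\ small $\sigma>0$ the velocities of $\gamma$ at $t_1-\sigma$ and $t_D-\sigma$ are the same vector $e$, and $e$ points upwards. At both instants $h$ lies on the edge of $\Omega^\polar$ with normal $e$, which is a part of the graph of $g_+$. Once $h$ has reached this graph, it moves along it monotonically until the end of $D$. So $h$ stays on that edge between the two instants, and the velocity there is $e$. Letting $\sigma\to0$, we find that $D_2$ is a segment, a contradiction.

\emph{Step 3: $m\ge3$.} All loops use the same velocities, and so do all non-trivial singular segments. Hence there is a non-facial subchain with three loops. Moving its outer segments inside, we may assume that $\gamma=US_1DS_2U$. The chain $US_1DS_2$ is then non-facial too. By Step 2 its displacement $\Delta'$ is non-positive.

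Let $\Delta'=0$. Then $US_1DS_2$ is a closed curve with $N_1=0$. We start it at the end of $U$ and translate it horizontally back to the origin. By (T), $\gamma$ is equivalent to $S_1DS_2UU$. This contradicts Proposition \ref{prop:repeat} with $X=U$, because $A(U)\ne0$, the arc $DS_2$ ends with $\dot y\ge0$, and $U$ ends with $\dot y<0$.

Let $\Delta'<0$, and let the third loop begin at the instant $t_U$. On this loop
\[
A(t)=-\tfrac12y(t)\Delta'+A(\gamma|_{[t_U,t]}).
\]
As in Step 2, $A(t)>0$ just after $t_U$, and $A(t)=-W(E)<0$ at the end. Let $t_1$ be the last zero of $A(t)$. Then $y_1=y(t_1)>0$, and the arc $\gamma|_{[t_U,t_1]}$ has non-zero area, so it has a bend.

We claim that $\gamma|_{[0,t_1]}$ has only one lift. Let $C$ be as in Proposition \ref{prop:lifts}. The arcs $US_1D$ and $DS_2U$ are centrally symmetric about the midpoints $O_1$ and $O_2$ of $S_1$ and $S_2$. So for $j=1,2$ there are two bends $t'<t''$ of $\gamma|_{[0,t_1]}$, off the axis, such that the arc between them is symmetric about $O_j$. On this arc $\dot\gamma$ is even and $C(\gamma)-C(O_j)$ is odd about the middle instant. Hence
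\[
0=\int_{t'}^{t''}C(\gamma)\,d\gamma=C(O_j)\big(\gamma(t'')-\gamma(t')\big),
\]
and $C(O_j)=0$. The points $O_1,O_2$ lie on the axis, and $O_2-O_1=(\frac12\Delta',0)\ne0$. So $C=\kappa y$, and Proposition \ref{prop:lifts}(ii) proves the claim.

Replace $\gamma|_{[0,t_1]}$ by its reversal. By (R) the new curve is optimal and has a lift $(\tilde h,\tilde B)$. The pair formed by $\tilde h(t_1-t)$ and $-\tilde B(\gamma(t_1)-\cdot\,)$ is a lift of $\gamma|_{[0,t_1]}$, so $\tilde h(t_1)=h(0)$. For $t\ge t_1$ the curve $\gamma$ now has two lifts. As $A(t_1)=0$, their difference at $t_1$ is
\[
k(t_1)=h(0)-h(t_1)=-\Big(\int_0^{t_1}y\,d\gamma\Big)^{\!\perp}=-\tfrac12y_1\,\gamma(t_1)^\perp\ne0 .
\]
By Proposition \ref{prop:lifts}(i), for some time after $t_1$ the curve $\gamma$ moves along the line through $\gamma(0)$ and $\gamma(t_1)$. Then $A(t)$ remains zero, contrary to the choice of $t_1$.
\end{proof}

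\begin{thm}
\label{thm:cartan}
On the Cartan group a non-facial periodic extremal has $\tcut\le2\tau$. If it is a rotation, or an oscillation with $\ell(E)\le0$, then $\tcut\ge\tau$.
\end{thm}

\begin{proof}
The lower bound follows from Proposition \ref{prop:optimal}. Two periods of an oscillation contain a chain with three loops, and Theorem \ref{thm:chains} applies. So let $\gamma$ be a rotation with $y>0$ that is optimal on $[0,2\tau+\delta]$ for some $\delta>0$. Let $\Delta>0$ and $I>0$ be as in \eqref{eq:rotation}.

Suppose first that $y\equiv y_0$ on $[0,\delta]$. Then the arc is $S'YSYS''$, where $S$ is the horizontal side at height $y_0$, the segments $S',S''$ are parts of its translates, and $YS$ is a period. Remove $S$ and add half of it to each of $S'$ and $S''$. The two copies of $Y$ move by opposite vectors, so the new curve is equivalent to the old one (apply (T), measuring heights from $y_0$). It contains $YY$ preceded by a horizontal segment. But $A(Y)=-y_0\Delta\ne0$, and $Y$ does not end horizontally. This contradicts Proposition \ref{prop:repeat}.

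Otherwise we use a second variation. On an arc where $y$ is strictly monotone, $h_2=G(y)$ with $G=\pm g_\pm(P_E)$. A concave function has a second-order Taylor expansion a.e. So, after moving the initial instant by less than $\delta$, we may assume that it is interior to such an arc and that $G$ has such an expansion at $y_0=y(0)$. Consider $\gamma$ on $[0,2\tau]$. Let $u$ be its control, and let
\[
\Phi=(x(2\tau),y(2\tau),N_1,N_2,M)
\]
be regarded as a function of the control. This is a continuous polynomial map from $L^1$ to $\R^5$.

For $\lambda$ close to $1$, let $X_\lambda$ be the period of the homothetic curve $\lambda\gamma(t/\lambda)$ that starts at height $y_0$ at an instant close to $0$. We have $\frac d{dt}M(\gamma|_{[t,t+\tau]})=\Delta\dot h_2(t)$. Hence $X_\lambda$ has
\[
L=\lambda\tau,\quad N_0=\lambda\Delta,\quad N_1=0,\quad N_2=-\lambda^3I,\quad M=\lambda^3\big(\Delta G(y_0/\lambda)+\mathrm{const}\big).
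\]
The control $u_\varepsilon$ of $X_{1+\varepsilon}X_{1-\varepsilon}$ is defined on $[0,2\tau]$ and tends to $u$ in $L^1$ as $\varepsilon\to0$. By (T),
\[
\Phi(u_\varepsilon)=\Phi(u)+\varepsilon^2v+o(\varepsilon^2),\qquad v=(0,0,0,-6I,v_5),
\]
for some $v_5\in\R$.

The arc $\gamma|_{[0,2\tau]}$ has only one lift. Indeed, let $C=\alpha x+\kappa y+\beta$ be as in Proposition \ref{prop:lifts}, and let $t\in(0,\tau)$ be a bend. Integration over $[t,t+\tau]$ gives $0=\int C\,dy=\alpha\Delta\,y(t)$, and then $0=\int C\,dx=\beta\Delta$. So $C=\kappa y$, and Proposition \ref{prop:lifts}(ii) applies.

The rest is the usual openness argument in corank one (cf.\ \cite[Chapter 20]{AgrachevSachkov}). Let $K$ be the convex cone generated by the vectors $d\Phi(u)(u'-u)$, where $u'$ takes values in $\Omega$. For a covector $\psi=(\psi_1,\ldots,\psi_5)$, integration by parts gives $\psi\,d\Phi(u)(u'-u)=\int\langle h^\psi,u'-u\rangle\,dt$, where
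\[
\dot h^\psi=B^\psi(\gamma)\,\dot\gamma^\perp,\qquad B^\psi=-(\psi_3+2\psi_4y+\psi_5x),
\]
and the linear map $\psi\mapsto(h^\psi,B^\psi)$ is injective. Thus $\psi\le0$ on $K$ if and only if $u$ maximizes $\langle h^\psi,\cdot\rangle$ over $\Omega$ a.e. The maximum is then constant in time. It is positive if $\psi\ne0$, because $\gamma$ does not lie on a line. So $(h^\psi,B^\psi)$ is a positive multiple of the unique lift. Therefore the closure of $K$ is a half-space $\{\psi\le0\}$ with $\psi_4=-\frac12$ and $\psi_3=\psi_5=0$.

Since $\psi v=3I>0$, the vector $-v$ is interior to $K$. So $-v=\sum_{j=1}^5\alpha_j^0\xi_j$, where $\alpha^0_j>0$, the vectors $\xi_j=d\Phi(u)(u^j-u)$ form a basis, and the controls $u^j$ take values in $\Omega$. On a small ball around $\alpha^0$ the maps
\[
\alpha\mapsto\varepsilon^{-2}\Big(\Phi\big(u_\varepsilon+\varepsilon^2\textstyle\sum_j\alpha_j(u^j-u_\varepsilon)\big)-\Phi(u)\Big)
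\]
involve only admissible controls and converge uniformly to $v+\sum\alpha_j\xi_j$. By Brouwer's theorem, a neighbourhood of $\Phi(u)$ is reachable in time $2\tau$. In particular, the image of $\gamma$ under the homothety with centre $\gamma(0)$ and ratio slightly greater than $1$ has a competitor of length at most $2\tau$. The inverse homothety gives a competitor of $\gamma$ of length less than $2\tau$, a contradiction.
\end{proof}

\section{Martinet's problem and the Engel group}
\label{sec:engel}

We call a periodic extremal \emph{exceptional} if $\Omega$ is a triangle and the extremal is a rotation that begins with a non-trivial part of a horizontal side.

\begin{prop}
\label{prop:upper}
A non-facial periodic extremal has $\tcut\le\tau$ in Martinet's problem. If it is not exceptional, the same holds on the Engel group.
\end{prop}

\begin{proof}
Suppose that $\gamma$ is optimal on $[0,\tau+\delta]$, $\delta>0$. By Corollary \ref{cor:crossing}, $y$ is constant on $[0,\delta]$. So the arc is $S'YS''$, where $S'$ and $S''$ are parts of two consecutive copies of a horizontal side $S$, and $L(S')+L(S'')=L(S)+\delta$. We pass to the equivalent curve with $L(S')=\delta/2$ and $L(S'')=L(S)+\delta/2$. It has a lift $(h',B')$. Its initial part $S'YS$ is a non-facial arc of the extremal and also has the lift $(h,y)$.

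These two lifts of $S'YS$ are different. Otherwise $h'$ reaches the end of a vertical edge at the end of $S$, continues to move vertically, and leaves $\Omega^\polar$. In Martinet's problem this already contradicts Proposition \ref{prop:lifts}(ii).

On the Engel group it follows that $C=B'-y$ is a non-zero affine function of $y$. By \eqref{eq:lift}, $k_1$ is a polynomial in $y$ with derivative $-C$. It vanishes at the bends, and there are bends at both extreme heights. Hence $C$ vanishes only midway between these heights, and there are no bends at other heights. Also, $Y$ contains no horizontal side, since $\int C\,dx\ne0$ on it. So $Y$ consists of two segments. An oscillation would have horizontal sides at both heights $\pm R$. Thus $\gamma$ is a rotation with three velocities, and $\Omega$ is a triangle.
\end{proof}

\begin{thm}
\label{thm:martinet}
The following holds in Martinet's problem.
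\begin{enumerate}
\item Every rotation has $\tcut=\tau$.
\item Let a non-facial arc of an extremal begin on the axis and contain a loop. It is optimal if and only if it stays on the axis after its first loop. In particular, a non-facial chain is optimal if and only if it has at most one loop, and a non-facial oscillation with $y(0)=0$ has $\tcut=\tau/2$.
\item Let $\Omega$ be symmetric about the first axis. Then an arc of an oscillation is optimal if and only if it is facial or its length is at most $\tau/2$.
\end{enumerate}
\end{thm}

\begin{proof}
Statement 1 follows from Propositions \ref{prop:optimal} and \ref{prop:upper}. Sufficiency in statement 2 is contained in Proposition \ref{prop:optimal}. If the arc leaves the axis again, we use (R) to put the first loop on the side to which it leaves. The resulting equivalent curve violates Corollary \ref{cor:crossing}.

In statement 3 the loop $D$ is the mirror image of $U$, and $y(t+\tau/2)=-y(t)$. The folding $(x,y)\mapsto(x,|y|)$ preserves $L$, $N_0$, and $N_2$. It turns an arc of length $\tau/2$ into a cyclic shift of $U$. A competitor of this arc has opposite end heights, so it meets the axis. After folding and a cyclic shift it becomes a competitor of $U$. Hence its length is at least $\tau/2$.

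Now let a non-facial arc be optimal on $[0,T]$, where $T=\tau/2+\delta$ and $\delta>0$. Suppose that $y$ is not constant on $[0,\delta]$. Then it is non-zero and strictly monotone on some $[t',t'']\subset[0,\delta]$. The reflection in the axis and the map $\gamma(t)\mapsto-\gamma(T-t)$ preserve optimality and take oscillations to oscillations. Using them, we may assume that $y$ is positive and increasing on $[t',t'']$. By (R) we may reverse the arc over $[t',t'+\tau/2]$. The reversed arc descends from $y(t')$ to $-R$ and rises to $-y(t')$. After it the curve descends again, contrary to Corollary \ref{cor:crossing}.

So $y$ is constant on $[0,\delta]$, and the arc is $S'YS''$. Here $S'$ and $S''$ are parts of horizontal sides at the heights $\pm R$, and their total length exceeds that of one side by $\delta$. They have the same velocity and the same value of $y^2$, so length can be moved from one to the other. We get a contradiction exactly as in the proof of Proposition \ref{prop:upper}.
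\end{proof}

\begin{thm}
\label{thm:engel}
The following holds on the Engel group, with $\ell(E)$ given by \eqref{eq:ell}.
\begin{enumerate}
\item A rotation that is not exceptional has $\tcut=\tau$. An exceptional rotation has $\tcut=\tau+t_0$, where $t_0$ is the length of its initial horizontal segment.
\item A non-facial oscillation has $\tcut=\tau$ if $\ell(E)\le0$, and $\tcut<\tau$ if $\ell(E)>0$.
\item If $E=b$ and $W(b)=0$, then an arc that begins on the axis and contains a loop is optimal if and only if it stays on the axis after its first loop.
\end{enumerate}
\end{thm}

\begin{proof}
Both equalities $\tcut=\tau$ follow from Propositions \ref{prop:optimal} and \ref{prop:upper}. In statement 3 the point $h$ goes round $\partial\Omega^\polar$ during a loop, so the arc is not facial. Since $A(U)=0$, the proof of statement 2 of Theorem \ref{thm:martinet} applies.

Let $\gamma$ be exceptional. Corollary \ref{cor:crossing} gives $\tcut\le\tau+t_0$. The arc over $[0,\tau+t_0]$ is $S'YS$, where $S'$ and $S$ are horizontal and $Y$ consists of two segments and has equal end heights. Replacing $\gamma$ and $\Omega$ by $-\gamma$ and $-\Omega$ if necessary, we may assume that the horizontal velocity is $(1/b,0)$. The velocities of $Y$ are the other two vertices of $\Omega$, and so are the velocities of the loops of energy $b$. Thus, up to a translation and a homothety, $S'YS$ is a chain with one loop. It is optimal by Proposition \ref{prop:optimal}.

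It remains to show that a period of a non-facial oscillation with $\ell(E)>0$ is not optimal, whatever its initial height $y_0$. By the reflection in the axis we may assume that $-R\le y_0\le0$. Take the curve \eqref{eq:tilde} constructed for the chain $UD$,
\[
\tilde\gamma=D_1^*\,(D_1D_2)\,D_2 .
\]
Both the loop in brackets and the last arc $D_2$ start at the height $y_1<0$, and the loop descends to $y_1-R<y_0$. Cut $\tilde\gamma$ at the first instant when its height is $y_0$. By (C), the corresponding cyclic shift is equivalent to the given period, up to a horizontal translation.

If $D_2$ begins by descending, this cyclic shift crosses the lines just below $y_1$ twice downwards, and it is not optimal by Corollary \ref{cor:crossing}. Otherwise $D_1$ contains the whole descent of the loop, so the cut is made before the end of $D_1$. The cyclic shift then contains $D_2D_2$ preceded by a non-trivial final piece of $D_1$. Step 2 of the proof of Theorem \ref{thm:chains} shows that such a curve is not optimal even on the Cartan group.
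\end{proof}

By Proposition \ref{prop:ell}, the condition $\ell(E)\le0$ singles out an interval of energies with left end $a$.

\begin{example}
If $\Omega$ is the unit disc, the extremals are Euler's elasticae, and $\ell(E)=0$ corresponds to the closed figure-eight elastica. By Theorem \ref{thm:engel}, the cut time equals the period for non-inflectional elasticae and for inflectional ones up to the figure-eight, and it is smaller beyond it. This agrees with \cite{ASEngel}, where the smaller value is also computed.
\end{example}

\section{The polygon case}

For a polygon, a non-facial optimal control is piecewise constant \cite[Corollary 2]{Lok}. We can now count the pieces.

\begin{thm}
\label{thm:polygon}
Let $\Omega$ be a convex $n$-gon with $0\in\Int\Omega$. In Martinet's problem and on the Engel group, the control of a non-facial optimal curve has at most $2n$ switchings. For every $n\ge3$ there is an $n$-gon for which this number is attained on the Engel group.
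\end{thm}

\begin{proof}
Take a lift $(h,B)$; then $B\not\equiv0$. At a switching, $h$ is one of the $n$ vertices of $\Omega^\polar$, and at least one of the two adjacent velocities is not horizontal. So the curve arrives from below, arrives from above, leaves upwards, or leaves downwards. By Corollary \ref{cor:crossing}, each of these four events happens at most once at a given height.

If $B$ is constant, the vertex determines the height and both adjacent velocities. So there are at most $n$ switchings. Otherwise we may assume that $B=y$. A switching off the axis occurs at a vertex with $p<E$. This vertex and the sign of $y$ determine the height and both velocities. So each such vertex gives at most two switchings. If $E\ne b$, there are no other switchings: a rotation does not meet the axis, and in an oscillation each loop is followed by its reversal.

Let $E=b$. If $W(b)>0$, then $n-2$ vertices have $p<b$, and there are at most four switchings on the axis. If $W(b)=0$, then $n-1$ vertices have $p<b$, and we claim that there are at most two switchings on the axis. This is clear if the set $\{t:y(t)=0\}$ is empty or connected. Otherwise the curve contains a loop, which may be reversed since $A(U)=0$. By Corollary \ref{cor:crossing} the rest of the curve then lies on the axis, and the claim follows. In both cases the total is at most $2n$.

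For sharpness, let $\Omega^\polar$ be the convex hull of $(n-2,0)$ and the points $(j,\sqrt j)$, $0\le j\le n-2$, translated so that the origin is inside. Then $W$ is increasing, so $\ell(b)<0$. A loop of energy $b$ consists of $n-1$ segments. The chain $S_0US_1DS_2$ with short non-trivial $S_j$ is optimal by Theorem \ref{thm:chains}. It uses all vertices of $\Omega$, so it is not facial, and it consists of $2n+1$ segments.
\end{proof}

\begin{example}
Let $\Omega=\{|u_1|+|u_2|\le1\}$. Then $W\equiv2$ and $\ell(E)=-2/R$. On the Engel group every periodic extremal has $\tcut=\tau$. Since $\ell(b)=-1$, a chain of energy $b$ with two loops is optimal on the Engel or Cartan group if and only if the total length of its singular segments is at most $2$.

Let $\Omega=\{|u_1|\le1,\ |u_2|\le1\}$. Then $W(p)=2(1-|p|)$. Oscillations with $E\le0$ are facial, and
\[
\ell(E)=4\sqrt{2E}-2\sqrt{2(E+1)}\qquad\mbox{for }0<E\le1 .
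\]
On the Engel group, $\tcut=\tau$ for $0<E\le\frac13$ and for $E>1$, while $\tcut<\tau$ for $\frac13<E<1$. A chain of energy $b=1$ with two loops is optimal in none of the three problems.
\end{example}

\end{document}
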